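# Exact Equivariance and Frame Stacking in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly equivariant policies are usually considered unsuitable when the dynamics of a task break its symmetry. However, such policies are often given a stack of recent frames, and asymmetric dynamics leave traces in the stack. We determine how many frames are needed to make up for the constraint. Let a finite group $G$ act freely on the states and preserve the rewards. For large $k$ and long horizons, the worst-case loss per step with $k$ frames is $\Theta(\sqrt{|G|/k})$ times the span of the optimal value function. The upper bound holds however strongly the dynamics break the symmetry, and it does not depend on the size of the state space. It is attained by a policy that sees neither its past actions nor a clock. With random resets and state-based rewards, the dependence on $|G|$ becomes logarithmic, because the policy can store its orientation in its own trajectory.

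## 1 INTRODUCTION

Equivariant policies improve sample efficiency in reinforcement learning (RL), but real dynamics are rarely exactly symmetric. Park et al. (2025) model this with $(G,\epsilon_R,\epsilon_P)$-invariant MDPs, bound the asymmetry of the optimal value function, and propose relaxed architectures. In their Reacher experiments, however, the exactly equivariant agent does well even after the symmetry is broken. They suggest in passing that it may infer the symmetry breaking from its three input frames.

This raises a quantitative question. *Can a frame stack replace relaxed equivariance, and how tall must the stack be?*

The difficulty is that an equivariant policy cannot see its absolute orientation. It may have to try an orientation and watch the outcome. Yet the stack does not record which orientation was tried, or when the trial began. The policy could recompute its past choices, but those depended on frames that have since left the stack.

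In this paper, we resolve this difficulty and answer the question. Specifically, we:

- construct exactly equivariant $k$-frame policies whose guarantee replaces $\epsilon_P$ by $\sqrt{|G|/k}$ for large $k$ and long horizons,
- prove a matching lower bound for every finite group,
- show that under random resets the number of frames need only be about logarithmic in $|G|$, which can be far too few to infer the orientation from scratch.

## 2 RELATED WORK

**Equivariant RL under Symmetry Breaking.** Park et al. (2025), Chang et al. (2025), and Bou Chaaya and Bennis (2026) prove error bounds that grow with the symmetry mismatch. These bounds do not improve with history. Nguyen et al. (2023) study equivariant policies with history in exactly symmetric problems. Wang et al. (2023) observe that equivariance can be harmless when transformed inputs fall outside the data distribution. We ask how many frames guarantee that it is harmless.

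**Latent MDPs.** Our problem resembles control of an unknown member of a finite family of MDPs. With the full history of states and actions, regret $\tilde O(\sqrt T)$ is achievable (Azar et al., 2013; Chen et al., 2022). Our search routine also uses the idea of testing against a known optimal value (Bubeck et al., 2013), and our main lower bound uses the bandit argument of Auer et al. (2002). What is new is attaining the sharp rate with a fixed function of the last $k$ states.

**Finite Windows.** Window guarantees for partially observed problems typically assume filter stability or decodability (Kara and Yüksel, 2022; Efroni et al., 2022). Neither need hold here. Schneider and Vodrahalli (2024) obtain stationary bounded-recall learners under full information by randomizing the restart time. Our policy must reconstruct its past choices, so it cannot restart at a privately drawn time. Geiger et al. (2021) use observed past actions as memory. Theorem 3 adapts that idea to unobserved actions.

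**Local Synchronization.** We borrow the marker-or-periodic dichotomy of Krieger (1982), the deterministic coin tossing of Cole and Vishkin (1986), its multiscale use by Mehlhorn et al. (1997), and the sliding minima of Schleimer et al. (2003). Coin tossing alone costs an iterated logarithm. We remove this factor from the leading term by showing that failed trials produce usable randomness.

## 3 BACKGROUND

This section fixes the model and the policy class. We write $\log$ for $\log_2$ and $\log^*$ for the iterated logarithm, taken to be at least $1$. The letters $C,c,c_0$ denote positive absolute constants.

### 3.1 Groups and Poses

Let $G$ be a group of order $N\ge2$ with identity $e$, acting measurably on standard Borel spaces $\mathcal S$ and $\mathcal A$. We assume throughout that the action on $\mathcal S$ is **free**, so $gs=s$ implies $g=e$. Symmetric states that are almost surely never visited can be deleted.

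Identify $\mathcal S$ with a Borel subset of $[0,1]$. The *pose* $x(s)$ is the unique $g$ for which $g^{-1}s$ is the least point of its orbit. It satisfies $x(gs)=gx(s)$.

### 3.2 Approximately Invariant MDPs

Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with bounded rewards. We assume that $V^*$ is measurable and that a measurable policy $\mu:\mathcal S\to\mathcal A$ attains the maximum in its Bellman equation. This is automatic for finite $\mathcal A$.

**Definition 1** (Park et al., 2025, with total variation). The MDP is $(G,\epsilon_R,\epsilon_P)$-invariant if, for all $g,s,a$ and measurable $E$,
$$|R(gs,ga)-R(s,a)|\le\epsilon_R,\qquad |P(gE\mid gs,ga)-P(E\mid s,a)|\le\epsilon_P .$$

We take $\epsilon_P\le1$. The value $\epsilon_P=1$ allows arbitrary dynamics.

### 3.3 Frame Stacks

**Definition 2.** A $k$-frame policy draws $a_t\sim\pi(\cdot\mid s_{t-k+1},\dots,s_t)$ from a fixed kernel $\pi$, where $s_t=s_0$ for $t<0$. It is exactly equivariant if applying $g$ to every frame applies $g$ to the action distribution. The *cost of exact equivariance* is
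$$L_k=\inf_\pi\ \sup_s\ (1-\gamma)\big(V^*(s)-V^\pi(s)\big),$$
where the infimum is over exactly equivariant $k$-frame policies.

The policy may depend on the MDP. Thus $L_k$ measures what the constraint prevents a policy from representing.

## 4 METHOD: EXACTLY EQUIVARIANT CONTROL FROM A FRAME STACK

We first state the bounds and then describe the policies that attain them.

### 4.1 The Cost of Exact Equivariance

Let $K=\min\{k,1/(1-\gamma)\}$, and let $B>0$ satisfy $\sup V^*-\inf V^*\le B$.

**Theorem 1.** *Every $(G,\epsilon_R,\epsilon_P)$-invariant MDP satisfies*
$$L_k\le C\left(\epsilon_R+B\min\left\{\epsilon_P,\ \sqrt{\frac NK}+\frac{N\log^2K}{K}\right\}\right).$$

In the same units, the value-gap bound of Park et al. is $\epsilon_R+\gamma B\epsilon_P$. Theorem 1 shows that frames can remove the transition term, whatever its size. The proof is in Appendix A.

**Theorem 2.** *For every $G$, $k$, $\gamma\in[1/2,1)$, $\epsilon_R$, $\epsilon_P$ and $B$, there is a finite $(G,\epsilon_R,\epsilon_P)$-invariant MDP with free action and value span at most $B$ such that*
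$$L_k\ge c\left(\epsilon_R+B\min\left\{\epsilon_P,\sqrt{N/K}\right\}\right).$$

The proof is in Appendix B. The two bounds agree up to absolute constants whenever $K\ge N\log^4N$ or $K\le N/\epsilon_P^2$.

In particular, suppose $\epsilon_R=0$ and the horizon is long enough. For $\delta\le c\min\{\epsilon_P,\log^{-2}N\}$, guaranteeing loss $B\delta$ takes $\Theta(N/\delta^2)$ frames. In contrast, no number of frames removes the reward term in the worst case.

### 4.2 Random Resets

A finite MDP has *$\beta$-resets*, for $\beta\in(0,1)$, if there is a $G$-invariant distribution $\xi$ with $P(\cdot\mid s,a)\ge\beta\xi$ for all $s,a$. Suppose also that $R(s,a)=r(s)\in[0,1]$ is invariant. Let $\rho^+$ be the optimal average reward, and define the long-run cost
$$\bar L_k=\inf_\pi\ \max_{s_0}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(\rho^+-r(s_t)\big),$$
again over exactly equivariant $k$-frame policies.

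**Theorem 3.** *Every such MDP satisfies*
$$\bar L_k\le\frac C\beta\sqrt{\frac{\log(Nk)\,\log^*k}{k}}.$$
*For every $G$, $k$ and $\epsilon_P$, some such MDP with $\beta=1/2$ is $(G,0,\epsilon_P)$-invariant and has $\bar L_k\ge\frac1{20}\min\{\epsilon_P,\sqrt{(\ln N)/k}\}$.*

The proof is in Appendix C.

### 4.3 Equivariant Policies

**Guesses.** For $h\in G$, let $\mu_h(s)=h\mu(h^{-1}s)$. We call $h$ a *guess*. The guess $e$ is optimal. If a rule selects guesses so that applying $g$ to the frames changes $h$ to $gh$, then playing $\mu_h$ is exactly equivariant.

**Illustrative Example.** Consider an arm with a reflection symmetry and a joint that responds more strongly in one direction. There are two guesses for the strong direction. The policy tries one and switches if the rewards fall too far below the optimal rate. The switches are determined by the frames, so the policy can replay them, provided it can locate the start of the search.

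**Synchronization.** We assign invariant colors to transitions. Where the colors are aperiodic, they define marks that can be located later. Where they are periodic, the next color is predictable and occasional random guessing suffices.

The marks are too frequent to begin a careful search at each one, so the policy first makes a cheap pass through all guesses. If that pass rejects every guess, it has rejected $e$, which requires an unlikely sequence of colors. Hashing this sequence gives the random numbers that schedule the careful searches.

**Storage.** Under resets, the policy encodes its guess in the rewards by briefly playing well or badly. It later decodes the guess and writes it again before the record leaves the stack.

## 5 HARD DOMAINS

The lower bounds use three domains. In each, $\mathcal A=G$, and $G$ acts by left multiplication on actions and on a pose coordinate $x$.

**Still.** The state is $x\in G$ and never changes. The reward is $\epsilon_R\mathbf 1\{a=e\}$. This domain is $(G,\epsilon_R,0)$-invariant, and $V^*$ is constant.

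**Corridor.** The state is $(x,i,y)\in G\times\mathbb Z_{2n}\times\{0,1\}$, and the reward is $By$. At each step $x$ is unchanged and $i$ increases by one. The next bit $y$ has mean $1/2-\epsilon$ if $0\le i<n$ and $a\ne e$, and mean $1/2$ otherwise. This domain is $(G,0,\epsilon)$-invariant, and $V^*-By$ is constant. The second half of each cycle erases a stack of $n$ frames.

**Reset.** The state is $(x,y)\in G\times\{0,1\}$, and the reward is $y$. The next pose is uniform. Independently, the next bit has mean $1/2-\epsilon\mathbf 1\{a\ne e\}$. This domain is $(G,0,\epsilon)$-invariant and has $\frac12$-resets when $\epsilon\le1/4$.

In Reset, finding the good action from scratch takes order $N/\epsilon^2$ steps (Proposition 7). Yet Theorem 3 achieves loss $\epsilon/10$ with $O(\epsilon^{-2}\log(N/\epsilon))$ frames, up to an iterated logarithm.

Deleting $x$ from Reset shows that freeness cannot simply be dropped. Every equivariant policy then acts uniformly, for every $k$.

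## 6 DISCUSSION

A frame stack can compensate for arbitrary symmetry breaking in the dynamics, at a worst-case rate of $\sqrt{|G|/k}$. This supports the mechanism suggested by Park et al. It also supports their relaxed architectures: in the worst case, mild symmetry breaking needs order $|G|/\epsilon_P^2$ frames before stacking improves the rate.

**Limitations and Future Work.** Logarithmic gaps remain in Theorem 3, and in Theorem 1 when $N<K<N\log^4N$. We assume that each frame is a full Markov state. Our policies are discontinuous, and we do not show that training finds them. The results therefore do not determine what the trained Reacher agent does. Continuous groups and frequently visited symmetric states remain open.

# Supplementary Materials

## A PROOF OF THEOREM 1

We first prove four propositions, then assemble the policy and bound its loss.

Two standard facts are used repeatedly. By Hoeffding's lemma, a centered variable $X$ with range of length $b$ has $\mathbb E\exp(\theta X)\le\exp(\theta^2b^2/8)$. By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $a$ with probability at most $1/a$.

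Scale and shift the rewards so that $B=1$ and $V:=V^*$ takes values in $[0,1]$. Define
$$P_h(\cdot\mid s)=P(\cdot\mid s,\mu_h(s)),\qquad R_h(s)=R(s,\mu_h(s)),\qquad \hat R_h(s)=R_e(h^{-1}s).$$
Then $\hat R_{gh}(gs)=\hat R_h(s)$ and $|\hat R_h-R_h|\le\epsilon_R$. Since $R_e=V-\gamma P_eV$, we also have $|\hat R_h|\le1$.

Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$. If guess $h_t$ is played at time $t$, the *gap* is
$$\Delta_t=V(s_t)-R_{h_t}(s_t)-\gamma P_{h_t}V(s_t)\ge0.$$
Telescoping gives
$$V(s_0)-V^\pi(s_0)=\mathbb E\sum_{t\ge0}\gamma^t\Delta_t.\tag{1}$$

### A.1 Ingredients

The first proposition is a routine perturbation bound.

**Proposition 1.** $L_k\le\epsilon_R+\epsilon_P$.

*Proof.* Let $W(s)=\max_hV(h^{-1}s)$, and guess uniformly among the maximizers. This rule is equivariant. For a maximizer $h$, the Bellman equation at $h^{-1}s$ and Definition 1 give
$$W(s)\le R_h(s)+\gamma P_hW(s)+\epsilon_R+\epsilon_P.$$
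Iterating yields $V\le W\le V^\pi+(\epsilon_R+\epsilon_P)/(1-\gamma)$. ∎

Fix $\eta\in[1-\gamma,1/2]$ and an enumeration $g_1,\dots,g_N$ of $G$. A *search with threshold $\lambda$* begun at time $\sigma$ tries the guesses $x(s_\sigma)g_1,\dots,x(s_\sigma)g_N$ cyclically. A trial of $h$ plays $\mu_h$. Its *score* is the sum of $-\hat R_h(s_t)-\eta$ over its steps, and it is rejected as soon as the score exceeds $\lambda$. A search may be paused and resumed. Scores are invariant, and guesses are equivariant.

**Proposition 2.** *Suppose a search begins at a stopping time $\sigma$ and runs on an adapted set of times $\mathcal T\subseteq[\sigma,\sigma+n)$ consisting of at most $d$ intervals. If it starts $J$ trials, then conditionally on $\mathcal F_\sigma$,*
$$\mathbb E\sum_{t\in\mathcal T}\Delta_t\le n(\epsilon_R+2\eta)+d+(\lambda+1)\,\mathbb EJ.$$
*If $\lambda=1/\eta$ and $d\le1/(2\eta)$, then $\mathbb EJ\le2N$.*

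*Proof.* Let $X_t=P_{h_t}V(s_t)-V(s_{t+1})$. On $\mathcal T$, these are martingale differences with conditional range of length $1$. Since $1-\gamma\le\eta$,
$$\Delta_t\le\epsilon_R+2\eta+\big(-\hat R_{h_t}(s_t)-\eta\big)+\big(V(s_t)-V(s_{t+1})\big)-X_t.$$
Each trial has score at most $\lambda+1$, and the value differences sum to at most $d$. This proves the first claim.

During a trial of $e$ we have $-\hat R_e(s_t)\le X_t+V(s_{t+1})-V(s_t)$. Rejection of that trial therefore implies
$$\sum_{t\text{ in the trial}}(X_t-\eta)>\lambda-d.\tag{2}$$
The process $\exp\big(8\eta\sum(X_t-\eta)\big)$ is a supermartingale. If $\lambda-d\ge1/(2\eta)$, each trial of $e$ is thus rejected with conditional probability at most $\exp(-4)<1/2$. The number $F$ of these rejections has mean at most $1$, and $J\le N(F+1)$. ∎

**Proposition 3.** *There is a measurable coloring $\chi(s,z)=\chi(gs,gz)$ with at most $9N^4$ colors and the following property. For each $s$, every class $E=\{z:\chi(s,z)=j\}$ is a singleton or satisfies $P_h(E\mid s)\le1/2$ for all $h$. Consequently, with $p_h=1-P_h(E\mid s)$,*
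$$P_eV(s)-P_hV(s)\le p_e+p_h,\qquad P_eV(s)-V(z)\le2p_e\quad(z\in E).\tag{3}$$

*Proof.* For $x(s)=e$, consider the measure $\nu_s(E)=\sum_{g,h}P_h(gE\mid gs)$, which has mass $N^2$. Set
$$\chi(s,z)=\big(\lfloor2\nu_s([0,z))\rfloor,\ \lfloor2\nu_s([0,z])\rfloor\big),$$
and extend by invariance.

If $z<z'$ both have color $(i,j)$, then $i\le j\le\lfloor2\nu_s([0,z'))\rfloor=i$. Hence $i=j$ and $\nu_s([z,z'])<1/2$. A class that is not a singleton therefore has $\nu_s$-mass at most $1/2$.

For a singleton $\{z\}$, (3) follows from $|P_hV(s)-V(z)|\le p_h$. For any other class, both right sides in (3) are at least $1$. ∎

Let $m\ge2$ be a power of two, and let $(c_t)_{t\in\mathbb Z}$ be a sequence over a finite alphabet $\Sigma$. Call $t$ *periodic* if the word $w_t=(c_{t-3m+1},\dots,c_t)$ has a period at most $m$.

**Proposition 4.** *There is a time-independent rule that decides whether $t$ is a mark from the last $Cm\log^*(m|\Sigma|)$ symbols, such that:*

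1. *marks are aperiodic and at least $m$ apart;*
2. *every aperiodic $t$ has a mark in $(t-22m,t]$.*

*Moreover, if there is no mark in $(t-22m,t]$, then all but at most one value of $c_{t+1}$ make $t+1$ a mark.*

*Proof.* Let $M_0$ be the set of aperiodic times. For $0\le j<\log m$, we thin a $2^j$-separated set $M_j$ to a $2^{j+1}$-separated set $M_{j+1}$.

Link consecutive elements of $M_j$ whose distance is less than $2^{j+1}$. Label each $t$ by a binary encoding of $w_t$. Linked elements have different labels, since otherwise their distance would be a period.

Now replace every label simultaneously by $2i+b$. Here $i$ is the first bit position at which it differs from the label of its linked predecessor, with $i=0$ if there is none, and $b$ is its own bit at position $i$. Linked labels remain different. After $O(\log^*(m|\Sigma|))$ rounds, all labels lie in $\{0,\dots,5\}$.

Keep an element if it has no predecessor, or if its predecessor has two linked neighbors and a larger label than both. No two linked elements are both kept, which gives the separation. Any $12$ consecutive linked elements contain an interior local maximum. So every element has a kept element at most $11$ links behind it.

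The marks are $M_{\log m}$. Since $\sum_j2^{j+1}<2m$, summing over levels gives property 2 and the bound on the number of symbols read.

For the last claim, $t$ is periodic by property 2, say with period $p\le m$. If $t+1$ is not a mark, it is also periodic, with some period $q\le m$. Then
$$c_{t+1}=c_{t+1-q}=c_{t+1-q-p}=c_{t+1-p}.\qquad∎$$

### A.2 The Policy

By Proposition 1, we may assume $\sqrt{N/K}+N\log^2K/K\le c_0$ for a small $c_0$. Set
$$\ell=\lfloor K/10\rfloor,\qquad\eta=\sqrt{N/\ell},$$
and let $m$ be the largest power of two not exceeding $\ell/\log K$. Apply Proposition 4 to $c_t=\chi(s_{t-1},s_t)$. The padding is periodic, so no time $t\le0$ is a mark. For small enough $c_0$, marks depend only on the last $\ell$ colors, and
$$22m\le\ell,\qquad1-\gamma\le\eta\le\tfrac12,\qquad2(\ell/m+1)\le1/(2\eta).$$

**Idle times.** A time $t$ is *idle* if $(t-\ell,t]$ contains no mark. At an idle time, guess uniformly from $G$ with probability $\eta$. Otherwise guess uniformly among the maximizers of $\hat R_h(s_t)$.

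**Cells.** A non-idle time starts a *cell* if its distance from the latest mark is a multiple of $m$, possibly zero. The cell lasts until the next cell start or idle time. Cells have length at most $m$, and any $m$ consecutive times contain at most two cell starts.

**Probes.** Each cell begins with a *probe*, which is a new search with threshold $1+18\ln K$, stopped after $N$ rejections. If it stops before the cell ends, the cell is an *alarm*. The rest of an alarm is given to the *main search*, which has threshold $1/\eta$.

**Restarts.** Let the alarms start at $\tau_1<\tau_2<\cdots$, and put $\tau_0=-\infty$. Alarm $i$ has a *block* of times
$$I_i=(\max\{\tau_{i-1},\tau_i-\ell\},\ \tau_i].$$
It also has a *key* $\kappa_i\in\{1,\dots,\ell\}$, computed at the end of its probe as in Proposition 5 below.

The *leader* at alarm $i$ is the alarm with the least key among those starting in $(\tau_i-\ell,\tau_i]$, with ties going to the earliest. The main search restarts at the first alarm and whenever the leader changes. Otherwise it resumes.

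A displaced leader has either expired or lost to a later alarm, so it never leads again. Each main search is confined to cells starting within $\ell$ consecutive times. It therefore satisfies Proposition 2 with $n=2\ell$ and $d=2(\ell/m+1)$.

**Proposition 5.** *Keys can be chosen as invariant functions of the frames so that the following holds. Condition on the history at the start $\tau$ of a cell. Let $I$ be the block it would have as an alarm, and let $\nu$ be the law of the minimum of $|I|$ independent uniform elements of $\{1,\dots,\ell\}$. Then*
$$\sum_z\big|\Pr(\text{alarm},\ \kappa=z)-\Pr(\text{alarm})\,\nu(z)\big|\le K^{-3}.$$

*Proof.* Define the *context* to consist of $x(s_\tau)^{-1}s_\tau$, the last $2\ell$ colors, and $|I|$. It is invariant. The context and $g=x(s_\tau)$ determine the law of the probe, including whether the cell ends first.

Fix the context. For each $g\in G$, let $Q_g(\omega)$ be the probability of an alarm in which the transitions of the probe have color word $\omega$.

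We claim that $Q_g(\omega)\le K^{-9}$. Fix $\omega$, and let $q_t$ be the conditional probability that $c_{t+1}$ matches its letter of $\omega$. Let $Z$ be the product of $\mathbf 1\{\text{match}\}/q_t$ over the first $|\omega|$ steps of the probe, with $0/0=0$. Then $\mathbb EZ\le1$.

On an alarm with word $\omega$, the trial of $e$ was rejected. By (2) and (3), summing over that trial,
$$18\ln K<\sum X_t\le2\sum(1-q_t).$$
Since $1/q\ge\exp(1-q)$, we have $Z\ge K^9$ on this event. Markov's inequality proves the claim.

Now assign to each word an independent value $\phi(\omega)\sim\nu$. Write $|Q_g|$ for the total mass of $Q_g$. Then $Q_g(\phi^{-1}(z))$ has mean $|Q_g|\nu(z)$ and variance at most $K^{-9}\nu(z)$. By Cauchy–Schwarz,
$$\mathbb E_\phi\sum_{g,z}\big|Q_g(\phi^{-1}(z))-|Q_g|\nu(z)\big|\le N\sqrt{\ell K^{-9}}\le K^{-3}.$$
There are finitely many maps $\phi$. Choose the first one meeting this bound, which is a measurable function of the context, and set $\kappa=\phi(\omega)$. ∎

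Colors, marks, cells, alarms and keys are invariant, so the policy is exactly equivariant.

It also fits in the stack. Whether a cell starts at $\tau$, and whether it is an alarm, depends only on frames from $\tau-2\ell$ onward. Its key needs frames from $\tau-3\ell$, and its restart decision needs frames from $\tau-5\ell$. A main search running at time $t$ began in a cell starting after $t-2\ell$. Searches are deterministic given the frames, so $7\ell+1\le k$ frames suffice to replay it.

**Proposition 6.** *Among the alarms starting in any fixed interval of $3\ell$ times, the expected number of restarts is at most $31$.*

*Proof.* For the analysis only, draw variables $(U_u)_{u\in I_i}$ at the end of the probe of alarm $i$. Given the past at the cell start and the fact that the cell is an alarm, make them independent and uniform on $\{1,\dots,\ell\}$. Couple their minimum maximally with $\kappa_i$. By Proposition 5, each cell has probability at most $K^{-3}$ of being an alarm whose key differs from its block minimum.

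Draw all unassigned $U_u$ independently and uniformly. The resulting sequence is i.i.d. Indeed, the blocks are disjoint, and each is determined before its values are drawn. So for any finite set of times and prescribed values $z_u$, the product of $\ell\,\mathbf 1\{U_u=z_u\}$ over the times already assigned is a bounded martingale of mean one, indexed by cells.

Call $u$ *low* if $U_u$ is a minimum, allowing ties, of the $\lceil\ell/2\rceil$ entries beginning at $u$ or of those ending at $u$. A given entry is a minimum of $n$ entries with probability
$$\frac1\ell\sum_{z=1}^{\ell}(z/\ell)^{n-1}\le\frac1n+\frac1\ell.$$
Hence $\Pr(u\text{ is low})\le6/\ell$.

Suppose all relevant keys equal their block minima. The blocks of the alarms starting in $(\tau_i-\ell,\tau_i]$ form an interval of at least $\ell$ times inside $(\tau_i-2\ell,\tau_i]$. The leader's block contains a minimum of $U$ over this interval, and that time is low.

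Distinct restarts have distinct leaders. They therefore give distinct low times in a fixed interval of $5\ell$ times, which contains at most $30$ low times in expectation. Coupling failures add at most $3\ell\cdot4\ell K^{-3}\le1$. ∎

### Proof of Theorem 1

Fix an interval $T$ of $\ell$ nonnegative times. Gaps are nonnegative, so we may count in full any search that meets $T$.

*Probes.* At most $O(\ell/m)=O(\log K)$ cells meet $T$. Apply Proposition 2 with $n=m$, $d=1$ and $J\le N$. The total expected gap of their probes is $O(\ell(\epsilon_R+\eta)+N\log^2K)$.

*Main searches.* A main search that meets $T$ began in a cell starting in a fixed interval of $3\ell$ times. By Propositions 2 and 6, these searches contribute $O(\ell(\epsilon_R+\eta)+N/\eta)$.

*Idle times.* At an idle time $t$, Proposition 4 gives a color such that every other color makes $t+1$ a mark. Apply (3) to its class. The gap of guess $h$ is at most
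$$\epsilon_R+\hat R_e(s_t)-\hat R_h(s_t)+p_e+p_h.$$
The difference $\hat R_e-\hat R_h$ is at most $0$ for a maximizer and at most $2$ for any guess. Let $\bar p$ be the mean of $p_h$ over the random guess. Then $\eta p_e/N\le\bar p\le\Pr(t+1\text{ is a mark}\mid\mathcal F_t)$, so
$$\mathbb E[\Delta_t\mid\mathcal F_t]\le\epsilon_R+2\eta+\frac{2N}{\eta}\Pr(t+1\text{ is a mark}\mid\mathcal F_t).$$
At most one idle time in $T$ is followed by a mark. Idle times thus contribute at most $\ell(\epsilon_R+2\eta)+2N/\eta$.

Since $N/\eta=\ell\eta$, the three bounds give
$$\mathbb E\sum_{t\in T}\Delta_t\le C\big(\ell(\epsilon_R+\eta)+N\log^2K\big).$$
Insert this into (1) for the intervals $[j\ell,(j+1)\ell)$. Because $\ell(1-\gamma)\le1$, we have $(1-\gamma)\sum_j\gamma^{j\ell}\le2/\ell$. Together with Proposition 1, this proves the theorem. ∎

## B PROOF OF THEOREM 2

We use the standard argument of Auer et al. (2002).

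**Proposition 7.** *Consider $N$ Bernoulli arms. A uniformly random arm $\theta$ has mean $1/2$, and the others have mean $1/2-\epsilon$, where $\epsilon\le\frac16\min\{1,\sqrt{N/n}\}$. In $n$ rounds, every strategy pulls other arms at least $n/4$ times in expectation.*

*Proof.* Let $T_\theta$ count the pulls of $\theta$, and let $\mathbb P_0$ give all arms mean $1/2-\epsilon$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\epsilon^2\mathbb E_0T_\theta$. By the Pinsker and Jensen inequalities,
$$\frac1N\sum_\theta\mathbb E_\theta T_\theta\le\frac nN+n\epsilon\sqrt{\frac{2n}N}\le\frac{3n}4.\qquad∎$$

In Still, equivariance gives $\pi(e\mid x,\dots,x)=\pi(x^{-1}\mid e,\dots,e)$. This is at most $1/N$ for some $x$, so $L_k\ge\epsilon_R/2$.

In Corridor, take $n=\lfloor K\rfloor$ and $\epsilon=\frac16\min\{\epsilon_P,\sqrt{N/n}\}$. Start from $(x,0,0)$ with $x$ uniform. By equivariance, the law of $x^{-1}a_t$ depends only on the phases and bits in the stack. The good value of $x^{-1}a_t$ is $\theta=x^{-1}$. Proposition 7 therefore applies to the first $n$ steps.

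If $n=k$, it also applies to the first half of every later cycle. At the start of such a cycle, the bits in the stack are fair, independent of each other, and independent of $x$.

Each mistake has gap $\gamma B\epsilon$, and $\gamma^n\ge1/4$. So each cycle $j$ to which Proposition 7 applies contributes at least $\gamma^{2nj}nB\epsilon/16$ to (1). If $n=k$, sum over $j$ and use $1-\gamma^{2n}\le2n(1-\gamma)$. Otherwise $n\ge1/(2(1-\gamma))$, and the term $j=0$ suffices. In both cases $L_k\ge B\epsilon/32$.

Choosing the worse of the two domains proves the theorem. ∎

## C PROOF OF THEOREM 3

### C.1 Upper Bound

In this section, put $B=1/\beta$ and write $P=\beta\xi+(1-\beta)P'$. Let $b^+$ and $b^-$ be the largest and smallest value functions for the kernel $P'$ with discount $1-\beta$. They take values in $[0,B]$. With $\rho^\pm=\beta\sum_s\xi(s)b^\pm(s)$, their Bellman equations become
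$$\rho^++b^+=r+\max_aPb^+,\qquad\rho^-+b^-=r+\min_aPb^-.$$
Thus $\rho^\pm$ are the best and worst average rewards. Let $\mu^\pm$ attain the extrema, and define $\mu_h^\pm$ as in Section 4.3. While $\mu^\pm$ is played,
$$\rho^\pm-r(s_t)=X_t+b^\pm(s_{t+1})-b^\pm(s_t),\tag{4}$$
where the $X_t$ are martingale differences with range of length $B$. By Hoeffding's lemma and Ville's inequality, their sum reaches $z$ within $n$ steps with probability at most $\exp(-2z^2/(nB^2))$.

Set $\Lambda=\lceil\log(Nk)\rceil$ and $\zeta=(Nk)^{-3}$. The bound is trivial unless $\Lambda\log^*k\le c_0k$, so assume this. Apply Proposition 4 to the invariant colors $c_t=x(s_{t-1})^{-1}x(s_t)$. Choose $m\ge ck/\log^*k$ so that $k$ frames determine all marks among the last $46m$ times.

Let $D=\rho^+-\rho^-\le1$. If $D\le30B\sqrt{\Lambda/m}$, every policy meets the bound. Otherwise set $n=\lceil100B^2/D^2\rceil$. Then
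$$m\ge900\Lambda B^2,\qquad8\Lambda n\le m,\qquad8\Lambda nD\le27B\sqrt{\Lambda m}.\tag{5}$$

Given the past, every pose has probability at least $\beta/N$. Every color therefore has probability at most $1-\beta/2$. For $t\ge2m$, a union bound over periods gives
$$\Pr(t\text{ is periodic}\mid\mathcal F_{t-2m})\le m(1-\beta/2)^{2m}\le\zeta.\tag{6}$$
In particular, there are almost surely infinitely many marks.

**The code.** Assign to each element of $G$ a binary word of length $8\Lambda$, with pairwise distances at least $2\Lambda$. A greedy choice works, because a Hamming ball of radius $2\Lambda$ has at most $2^{7\Lambda}$ points.

To write a word under guess $h$, play $\mu_h^+$ for $n$ steps for each $1$, and $\mu_h^-$ for $n$ steps for each $0$. To read it, compare the mean reward in each slot with $(\rho^++\rho^-)/2$ and take a nearest codeword, breaking ties in a fixed order.

**The policy.** An *epoch* starts one step after each mark. Denote the starts by $\tau_1<\tau_2<\cdots$. An epoch is *good* if its length is at most $22m$ and its deficit $\sum(\rho^+-r(s_t))$ is at most $\Gamma=34B\sqrt{\Lambda m}$.

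If epoch $j-1$ is good and reads as $z\in G$, set $h_j=x(s_{\tau_{j-1}})z$. Otherwise, or if $j=1$, set $h_j=x(s_{\tau_j})$. In epoch $j$, write $x(s_{\tau_j})^{-1}h_j$ under guess $h_j$, and then play $\mu^+_{h_j}$. Before the first epoch, and after the first $22m$ steps of any epoch, act uniformly.

The guesses are equivariant and the messages are invariant. Reading uses only rewards, which are functions of the frames. So this is an exactly equivariant $k$-frame policy.

**Proposition 8.** *If $h_j=e$, then with conditional probability at least $1-3\zeta$, epoch $j$ is good and $h_{j+1}=e$.*

*Proof.* The message fits in the epoch by (5). By (4), misreading a slot requires a martingale deviation of at least $nD/2-B\ge nD/4$. This has conditional probability at most $\exp(-12.5)<2^{-11}$. A decoding error requires $\Lambda$ misread slots, so its probability is at most $2^{8\Lambda}2^{-11\Lambda}\le\zeta$.

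If the epoch lasts more than $22m$ steps, then $\tau_j-1+22m$ is periodic. By (6), this has probability at most $\zeta$.

Over the first at most $22m$ steps, (4) bounds the deficit by
$$8\Lambda nD+(8\Lambda+1)B+\sum X_t.$$
By (5), the first two terms total at most $28B\sqrt{\Lambda m}$. The last exceeds $6B\sqrt{\Lambda m}$ with probability at most $\exp(-72\Lambda/22)\le\zeta$. ∎

Let $f_j$ be the probability that epoch $j$ is not good. Both this event and the time $\tau_{j+1}$ are determined before $s_{\tau_{j+1}}$ is drawn. After such an epoch, the next guess is therefore $e$ with probability at least $\beta/N$. With Proposition 8,
$$\Pr(h_{j+1}=e)\ge\Pr(h_j=e)-3\zeta+\beta f_j/N.$$
Summing gives $\sum_{j\le J}f_j\le NB(1+3J\zeta)$.

At most $J=\lfloor T/m\rfloor+1$ epochs start before time $T$. Each completed good epoch has deficit at most $\Gamma$. The first $22m$ steps of any other epoch, including the unfinished one, contribute at most $22m$. For every remaining time $t$, the time $t-1$ is periodic, so (6) applies. Dividing by $T$ and taking the limit gives
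$$\bar L_k\le\Gamma/m+66NB\zeta+\zeta\le CB\sqrt{\Lambda/m}.$$
This is the claimed upper bound.

### C.2 Lower Bound

Use Reset with $\epsilon=\frac15\min\{\epsilon_P,\sqrt{(\ln N)/k}\}$. Each transition law has KL divergence at most $4\epsilon^2$ from the uniform law on states. By convexity and the chain rule, the stack at any time $t\ge k$ has divergence at most $4\epsilon^2k\le0.16\ln N$ from the uniform law on stacks.

On a uniform stack, an equivariant policy chooses a uniform action. With $p=\Pr(a_t=e)$, data processing therefore gives $\mathrm{kl}(p,1/N)\le0.16\ln N$, where $\mathrm{kl}$ is the Bernoulli divergence.

On the other hand, $\mathrm{kl}(3/4,1/N)>\frac16\ln N$. For $N=2$ the left side exceeds $0.13$, and for $N\ge3$ it is at least $\frac34\ln N-0.563$. Hence $p<3/4$ at every time $t\ge k$, and $\bar L_k\ge\epsilon/4$. ∎
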